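# The complexity of the imperfect information, perfect recall approximation for epistemic synthesis: a gap theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and van der Meyden synthesize implementations of epistemic protocol specifications by model checking knowledge conditions in approximations of the system under construction. One of their approximations lets each agent resolve the undetermined tests in its protocol using its own observation history. They set it aside as coNP-hard. We ask for which conditions it is hard, when the condition is fixed and the environment is the input. We answer this for every condition $K_i\phi$ in which $\phi$ is a knowledge-free formula of the safety fragment of universal CTL. If $\phi$ has counterexamples of bounded width, model checking is in NL for any fixed number of agents. Otherwise it is PSPACE-complete for one agent and undecidable for two. It is decidable which case applies. The dichotomy fails if either liveness operators or nested knowledge are admitted. Over all positive conditions, the worst case is PSPACE-complete for one agent and $\Pi^1_1$-complete for two or more.

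## 1 Introduction

A *knowledge-based program* [7] tells an agent what to do in terms of what it knows. Implementing one is difficult, since what the agent knows depends on the implementation. Sound local proposition specifications [6] ease this difficulty by allowing a knowledge test to be replaced by any local condition that implies it.

Huang and van der Meyden [10] proposed a way to find useful conditions of this kind. The tests are implemented in a prescribed order, and each is evaluated in an *approximation* that accounts for the possible outcomes of the tests not yet implemented. They compare nine approximations. Two of these, $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$, are the most precise among those for which they obtain PTIME model checking.

Neither of the two exploits the fact that an agent must act alike in situations that it cannot tell apart. The more precise approximation $\mathcal I_{ii,pr,sc}$ does, but it is shown in [10] to be coNP-hard. That is a worst case over all knowledge conditions, and no upper bound accompanies it. A programmer has particular conditions in hand, so it is natural to ask: *for which conditions can this better approximation be used?*

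We make two contributions. First, we answer the question for all safety conditions without nested knowledge. The answer depends on how many branches of a counterexample must be followed simultaneously. If this number is bounded, the problem is in NL for any fixed number of agents. This case includes every condition in the examples of [10]. If it is unbounded, the problem is PSPACE-complete for one agent and undecidable for two. Thus, for two agents and any one such condition, decidability already implies membership in NL. The criterion is itself decidable.

Second, we determine the worst case over all the conditions allowed in [10]. It is PSPACE-complete for one agent and $\Pi^1_1$-complete for two or more. We also show that neither restriction in the first result can be dropped.

Section 2 recalls the approximation and fixes the formulation that we use. Section 3 states the gap theorem and gives the algorithm. Section 4 identifies a finite obstruction to bounded width, and Section 5 derives the lower bounds from it. Section 6 treats arbitrary conditions. Related work is discussed in Section 7, and Section 8 concludes.

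## 2 The Approximation and its Model Checking Problem

We recall what we need from [10]. An *environment* $\mathcal E$ is given explicitly. It has a finite set $S$ of states, a set $I$ of initial states, and a transition relation labelled by joint actions. Every state has a successor under every joint action. It also has an observation function $O_i$ for each agent $i$, and a labelling $\pi$ of states by sets of propositions.

A *protocol template* for agent $i$ is a loop
$$\mathbf{do}\ g_1\to a_1\ []\ \dots\ []\ g_k\to a_k\ \mathbf{od}.$$
The guards are boolean formulas over propositions determined by $O_i$ and over *template variables* belonging to $i$ alone. An action is enabled when its guard holds, and $\mathbf{skip}$ is enabled when no guard does.

Each template variable of agent $i$ has an associated *condition* $K_i\phi$ in the logic $\mathrm{CTLK}^+$. This logic is generated from literals, among which we count **true** and **false**, by
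$$\wedge,\quad \vee,\quad AX,\quad A(\cdot\,U\,\cdot),\quad A(\cdot\,R\,\cdot),\quad K_j .$$
Here $R$ is the dual of $U$. We write $AF\phi=A(\mathbf{true}\,U\,\phi)$ and $AG\phi=A(\mathbf{false}\,R\,\phi)$.

At an intermediate stage of synthesis, a partial substitution $\theta$ has replaced some template variables by local formulas. A *move* of an agent assigns truth values to its remaining variables. A joint move $\mathbf m$ determines the joint actions enabled at a state $s$, and hence a nonempty set $\mathit{post}(s,\mathbf m)$ of successors.

A *strategy* $\sigma$ gives each agent $i$ a function $\sigma_i$ from nonempty sequences of observations to moves. From a state $s$ it generates a tree $T(s,\sigma)$ of state sequences. The root is $s$. A node $s_0\dots s_k$ has label $\pi(s_k)$, and its children are its extensions by the states in
$$\mathit{post}\big(s_k,\ (\sigma_i(O_i(s_0)\dots O_i(s_k)))_i\big).$$

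The approximation $\mathcal I=\mathcal I_{ii,pr,sc}$ consists of all the trees $T(s,\sigma)$ with $s\in I$. Temporal operators are evaluated within one tree. Knowledge is observational and ranges over all the trees. Thus $\mathcal I,o\models K_i\phi$ if $\phi$ holds at every node, in every one of these trees, at whose last state agent $i$ observes $o$.

**Remark.** In [10] a strategy is presented by its successor sets, and dependence on observations and consistency with $\theta$ are separate requirements on those sets. We read them together, as saying that each agent chooses values for its own variables. The literal definition may admit further strategies when different sets of actions happen to have the same successors. The two readings coincide if distinct joint actions at a state have disjoint successor sets, since the successors then determine each agent's set of actions.

Our upper bounds are for the formulation above. Our lower bounds hold for both: disjointness is obtained by recording in the state, unobservably, the last joint action other than all-$\mathbf{skip}$ and the parity of the number of such actions.

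As in [10], we fix the agents, the templates, $\theta$, an observation $o$ and a condition $\kappa$. The problem $EC(\kappa)$ is to decide, given $\mathcal E$, whether $\mathcal I,o\models\kappa$. Our upper bounds hold for every choice of templates, $\theta$ and $o$. Hardness always refers to the empty substitution and the *basic templates*
$$\mathbf{do}\ x_i\to \mathbf 1\ []\ \neg x_i\to\mathbf 0\ \mathbf{od},$$
for which a move is a bit. The $\mathbf{skip}$ loops and the propositions naming observations that [10] requires can be added to our constructions without effect.

The *graph* of $\mathcal E$ has an edge from $s$ to each member of $\bigcup_{\mathbf m}\mathit{post}(s,\mathbf m)$. A state is *reachable* if this graph has a path to it from $I$.

**Lemma 1.** *Let $\phi$ be knowledge-free. Then $\mathcal I,o\not\models K_i\phi$ iff there are a reachable state $s$ with $O_i(s)=o$ and a strategy $\sigma$ with $T(s,\sigma)\models\neg\phi$.*

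*Proof.* The subtree at any node of $\mathcal I$ is a tree $T(s,\sigma)$, where $s$ is reachable and $\sigma$ is the continuation of the strategy from that node. Conversely, take a path of length $k$ from $I$ to $s$. Let the agents play the moves of this path for $k$ steps, whatever they observe. Let them then follow $\sigma$, ignoring their first $k$ observations. The resulting tree has $T(s,\sigma)$ as a subtree. □

The truth of $K_j\chi$ depends only on the current observation. Nested knowledge can therefore be handled from the inside out, replacing each such subformula by a fresh proposition.

## 3 Narrow and Wide Conditions

A *safety formula* is built from literals using $\wedge$, $\vee$, $AX$ and $A(\cdot\,R\,\cdot)$. It may thus contain $AG$, but no knowledge operators. Until Section 6 we fix a safety formula $\phi$. We write $\psi$ for its negation, expressed using literals, $\wedge$, $\vee$, $EX$ and $E(\cdot\,U\,\cdot)$.

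All trees are finitely branching and labelled by sets of the propositions in $\phi$. A tree is *serial* if it has no leaves. Its *degree* is the supremum of the numbers of children of its nodes, and its *width* is the supremum of the numbers of nodes at a common depth. A *prefix* is a nonempty set of nodes closed under taking parents. We write $t|_d$ for the prefix of nodes of depth at most $d$, and $t_v$ for the subtree at $v$.

We also evaluate $\psi$ and its subformulas on trees with leaves: $EX$ asks for a child, and $E(\cdot\,U\,\cdot)$ asks for a finite path. Two facts follow by induction on these formulas.

- They are preserved by *homomorphisms*, that is, maps preserving the root, the edges and the labels.
- Such a formula holds in $t$ iff it holds in some $t|_d$.

A *counterexample* in $t$ is a finite prefix of $t$ that satisfies $\psi$. We call $\phi$ *narrow* if there is a $k$ such that every serial tree violating $\phi$ has a counterexample of width at most $k$. Otherwise $\phi$ is *wide*.

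**Example 1.** Suppose that no release operator in $\phi$ has another in its left argument. Then in each subformula $E(\alpha\,U\,\beta)$ of $\psi$, the formula $\alpha$ has witnesses with at most $|\alpha|$ nodes. Attached along a path, these contribute at most $|\alpha|^2$ nodes to any level. By induction, $\phi$ is narrow. This covers every formula whose temporal operators are $AX$ and $AG$.

One such condition is
$$K_1(AG\neg\mathit{commit}\vee AG\neg\mathit{abort}).$$
Suppose that an initial state, which the agent recognizes, leads to two states that it cannot distinguish. From either, action $\mathbf 0$ leads to a sink labelled *commit* and action $\mathbf 1$ to a sink labelled *abort*. With the basic template, the condition holds initially in $\mathcal I_{ii,pr,sc}$. It fails in $\mathcal I^\top$, which enables both actions. It also fails in $\mathcal I_{pi,pr,sc}$, which lets the action depend on the hidden state. □

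**Example 2.** The formula $A((AX\,AG\,p)\,R\,q)$ is narrow. Its negation asks for a path $v_0\dots v_N$ ending in $\neg q$, with $EX\,EF\neg p$ at each earlier node. A witness for this at $v_{N-1}$ serves all the earlier nodes too, so width two suffices.

The formula $A((AX(r\vee AG\,p))\,R\,q)$ is wide. Take an infinite path $v_0v_1\dots$ of $r$-nodes. Give each of $v_0,\dots,v_{N-1}$ an infinite side path of $\neg r$-nodes. Make $q$ false only at $v_N$, and $p$ false only at the side nodes of depth $N$. Every counterexample contains all $N$ of those nodes. □

The small difference between these two formulas separates NL from undecidability. Our main result says that nothing lies in between.

**Theorem 1.** *Let $\phi$ be a knowledge-free safety formula.*

1. *If $\phi$ is narrow, then $EC(K_1\phi)$ is in NL for every fixed number of agents.*
2. *If $\phi$ is wide, then $EC(K_1\phi)$ is PSPACE-complete for one agent, and $\Pi^0_1$-complete for two or more.*

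*It is decidable whether $\phi$ is narrow. If it is, a width bound can be computed.*

We begin with the algorithm. The *type* $\mathit{tp}(t)$ is the set of subformulas of $\psi$ that hold at the root of $t$. For a label $a$ and a set $Y$ of subformulas, define the set $X=\mathit{step}(a,Y)$ of subformulas recursively:

- literals are evaluated in $a$, and $\wedge,\vee$ have their usual meaning;
- $EX\alpha\in X$ iff $\alpha\in Y$;
- $E(\alpha U\beta)\in X$ iff $\beta\in X$, or both $\alpha\in X$ and $E(\alpha U\beta)\in Y$.

This is monotone in $Y$. If the root of $t$ has label $a$, then
$$\mathit{tp}(t)=\mathit{step}\Big(a,\ \bigcup\{\mathit{tp}(t_v): v\text{ a child of the root}\}\Big).\tag{1}$$

**Proposition 1.** *Given $\mathcal E$, $s$ and $k$, one can decide in nondeterministic space $O(k\log(k|\mathcal E|))$ whether some $T(s,\sigma)$ has a counterexample of width at most $k$.*

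*Proof.* Guess a finite tree level by level, retaining only two levels. A level has at most $k$ nodes $v$, each carrying a state $s_v$ and a set $X_v$ of subformulas. It also has an equivalence relation $\approx_i$ for each agent. The root carries $s$ and $\{\psi\}$.

To advance, guess a joint move $\mathbf m_v$ for each node, giving agent $i$ the same move at $\approx_i$-related nodes. Guess the next level and a parent for each of its nodes. Check that the children $v'$ of each $v$ satisfy
$$s_{v'}\in\mathit{post}(s_v,\mathbf m_v),\qquad X_v\subseteq\mathit{step}\Big(\pi(s_v),\bigcup_{v'}X_{v'}\Big).$$
Relate two new nodes by $\approx_i$ if their parents are related and their states give $i$ the same observation. Accept on reaching an empty level.

By induction, $\approx_i$ is equality of agent $i$'s observation histories. Histories on different levels have different lengths. The moves in an accepting computation therefore extend to a strategy $\sigma$, and the guessed tree maps homomorphically into $T(s,\sigma)$. By (1), working up from the leaves, each $X_v$ is contained in the type of the guessed subtree at $v$. The image of the guessed tree is thus a counterexample of width at most $k$.

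Conversely, given such a counterexample, guess its nodes, the moves of $\sigma$ and the types of its subtrees. □

Part 1 of Theorem 1 follows from Lemma 1, Proposition 1 and the closure of NL under complement.

## 4 An Obstruction to Narrowness

For a lower bound we would like to run one test on each of many branches, so that $\psi$ holds exactly when every test passes. The difficulty is what to do when a test fails. The branch cannot stop, because environments are serial. Since $\psi$ is arbitrary, any visible sign of failure might itself make $\psi$ true. Our solution is to let a failed test run forever, always looking as though it might still pass.

Let $\mathcal T$ be the set of types of serial trees. We use the result of Emerson and Halpern [5] that CTL satisfiability is decidable and that every satisfiable CTL formula has a finite model. It follows that $\mathcal T$ is computable, and that each $\tau\in\mathcal T$ is the type of the unfolding of a finite rooted serial Kripke structure $M_\tau$.

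A *pseudo-model* is a rooted, finitely branching, serial Kripke structure $H$ with a map $\lambda:H\to\mathcal T$ such that
$$\lambda(h)=\mathit{step}\Big(\text{label of }h,\ \bigcup_{h\to h'}\lambda(h')\Big)\tag{2}$$
for every state $h$. The until formulas promised by $\lambda$ need not be fulfilled.

Let $H^\infty$ be the unfolding of $H$. Obtain $H^m$ from it by replacing the subtree at each node of depth $m$, with state $h$ say, by the unfolding of $M_{\lambda(h)}$. Write $\tau'\preceq\tau$ if some pseudo-model has $\lambda$-value $\tau$ at its root and $\mathit{tp}(H^\infty)=\tau'$.

**Lemma 2.** *The relation $\preceq$ is computable. If $\tau'\preceq\tau$, then $\tau'\subseteq\tau$, and there is a finite pseudo-model $H$ with $\mathit{tp}(H^\infty)=\tau'$ and $\mathit{tp}(H^m)=\tau$ for every finite $m$.*

*Proof.* Represent $\chi\in\lambda(h)$ by a fresh proposition $[\chi]$. Equation (2) and the requirement $\lambda(h)\in\mathcal T$ are boolean combinations of propositions and formulas $EX[\chi]$. Impose them under $AG$, and specify the $\lambda$-value and the true type of the root. The resulting CTL formula is satisfiable iff $\tau'\preceq\tau$. This gives computability and a finite $H$.

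Equations (1) and (2), applied upwards from depth $m$, give $\mathit{tp}(H^m)=\tau$. Finally, each member of $\tau'$ holds in some $H^\infty|_m$. This is a prefix of $H^{m+1}$, so the formula belongs to $\tau$. □

We describe paths through trees by words. A *letter* is a pair $c=(a,\mathcal Y)$, where $a$ is a label and $\mathcal Y\subseteq\mathcal T$. It stands for a node with label $a$ whose children off the path have the types in $\mathcal Y$. It acts monotonically on $\mathcal T$ by
$$c(\tau)=\mathit{step}\big(a,\ \tau\cup\textstyle\bigcup\mathcal Y\big).$$
Words act by composition: $c_1\dots c_n(\tau)=c_1(\cdots c_n(\tau)\cdots)$. By (1), if a path from the root of a serial tree spells $x$ and then enters a subtree of type $\tau$, the tree has type $x(\tau)$. We write $c+\tau$ for $(a,\mathcal Y\cup\{\tau\})$.

A *comb* for $\psi$ consists of words $x,y$, a letter $c$, and types $\tau,\tau',\eta\in\mathcal T$ with $\tau'\preceq\tau$, such that the words
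$$e=(c+\tau)\,y,\qquad e'=(c+\tau')\,y$$
satisfy
$$ee=e\ \text{ as functions on }\mathcal T,\qquad \psi\in xe(\eta),\qquad \psi\notin xee'e(\eta).\tag{3}$$
Intuitively, $e$ is a repeatable segment with a distinguished side tree, its *tooth*. Leaving a single tooth unfinished forever destroys the counterexample.

Words enter (3) only through the functions they induce, and these form a finite computable monoid. So *it is decidable whether $\psi$ has a comb*.

To show that combs are the only obstruction to narrowness, we need two lemmas. The first says that a prefix of bounded depth supplies as much as some tooth left unfinished.

**Lemma 3.** *Given $b$, one can compute $d$ with the following property. If $t$ is serial and $t|_d$ has degree at most $b$, there is $\tau^-\preceq\mathit{tp}(t)$ with $\tau^-\subseteq\mathit{tp}(t|_d)$.*

*Proof.* For a given $d$ the property is decidable. There are finitely many possibilities for $t|_d$. For each, the possible types of $t$ are found by giving each leaf, with label $a$ say, a type $\mathit{step}(a,\bigcup\mathcal Y)$ with $\emptyset\ne\mathcal Y\subseteq\mathcal T$, and applying (1). It therefore suffices to show that some $d$ works.

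Suppose instead that each $d$ fails for some tree $t^d$. Order the children of each node, and decorate each node with the type of its subtree. For every $m$, the decorated prefixes $t^d|_m$ with $d\ge m$ take finitely many values. By diagonalization, some subsequence is eventually constant to every finite depth.

The limit is a serial tree $t$ whose decoration satisfies (2), so it is a pseudo-model. Hence $\mathit{tp}(t)\preceq\mathit{tp}(t^d)$ for all large $d$ in the subsequence. Choose $m$ with $\mathit{tp}(t)=\mathit{tp}(t|_m)$. For large $d$ in the subsequence,
$$\mathit{tp}(t)=\mathit{tp}(t^d|_m)\subseteq\mathit{tp}(t^d|_d).$$
Taking $\tau^-=\mathit{tp}(t)$ contradicts the choice of $t^d$. □

The second lemma is a version of the tree-like counterexample construction of Clarke, Jha, Lu and Veith [4]. A *side child* of a path is a node off the path whose parent is on it. A serial tree has *rank at most $0$* if it is a path. It has *rank at most $r+1$* if some infinite path from its root has finitely many side children, whose subtrees all have rank at most $r$. A bound on the rank of $t$ is inherited by every $t_v$.

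**Lemma 4.** *If a serial tree $T$ satisfies $\psi$, then some serial tree of degree and rank at most $|\psi|$ satisfies $\psi$ and has a homomorphism to $T$.*

*Proof.* We use induction on the formula.

- For a literal, take any infinite path from the root.
- For a disjunction, use a true disjunct.
- For $EX\alpha$, put a copy of the root above the tree for $\alpha$ at a suitable child.
- For $\alpha\wedge\beta$, identify the roots of the two trees.
- For $E(\alpha U\beta)$, copy a finite witnessing path. Identify its last node with the root of a tree for $\beta$, and each earlier node with the root of a tree for $\alpha$.

In the last two cases the degree is at most $|\alpha|+|\beta|$. The path that follows the distinguished path of the tree for $\beta$ shows that the rank is at most $\max(|\alpha|,|\beta|)+1$. □

**Proposition 2.** *If $\psi$ has no comb, then $\phi$ is narrow, with a computable width bound.*

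*Proof.* Put $b=|\psi|$ and take $d$ from Lemma 3. By Ramsey's theorem, choose $L$ such that every colouring of the pairs from an $L$-element set by functions $\mathcal T\to\mathcal T$ has a monochromatic subset of size four. Define
$$k_0=1,\qquad k_{r+1}=1+bLk_r+(d+1)b^{d+1}.$$

*Claim. Let $x$ be a word, and let $t$ be a serial tree of degree at most $b$ and rank at most $r$ with $\psi\in x(\mathit{tp}(t))$. Then there are a prefix $w$ of $t$ of width at most $k_r$, and $\tau\in\mathcal T$, such that $\tau\subseteq\mathit{tp}(w)$ and $\psi\in x(\tau)$.*

We prove this by induction on $r$, for all $x$ simultaneously. For $r=0$, take $w=t$ and $\tau=\mathit{tp}(t)$.

Suppose that the path $v_0v_1\dots$ witnesses rank at most $r+1$. Let $Z$ be its set of side children, and choose $N$ so that their parents all precede $v_N$. For $g:Z\to\mathcal T$, let $c_j^g$ be the letter consisting of the label of $v_j$ and the $g$-values of its side children. Put
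$$\mathit{val}(g)=c_0^g\dots c_{N-1}^g(\mathit{tp}(t_{v_N})),$$
and call $g$ *good* if $\psi\in x(\mathit{val}(g))$.

For each $z\in Z$, Lemma 3 gives $\tau_z^-\preceq\mathit{tp}(t_z)$ with $\tau_z^-\subseteq\mathit{tp}(t_z|_d)$. For $J\subseteq Z$, define $g_J(z)$ to be $\mathit{tp}(t_z)$ if $z\in J$, and $\tau_z^-$ otherwise. Then $g_Z$ is good. Choose an inclusion-minimal $J$ for which $g_J$ is good, and write $c_j$ for $c_j^{g_J}$.

We first show that $|J|<bL$. Otherwise, at least $L$ positions $j$ are such that $v_j$ has a child in $J$. Colour a pair $i<j$ of these positions by the function $c_i\dots c_{j-1}$, and take a monochromatic set $j_1<j_2<j_3<j_4$. Its colour is induced by the word
$$e=c_{j_2}\dots c_{j_3-1}.$$
It is idempotent, since $(j_1,j_2)$, $(j_2,j_3)$ and $(j_1,j_3)$ all have this colour.

Let $z\in J$ be a child of $v_{j_2}$. Then $c_{j_2}=c+\mathit{tp}(t_z)$, where $c$ accounts for the other side children. Let $e'$ be $e$ with its first letter replaced by $c+\tau_z^-$. Put
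$$x'=xc_0\dots c_{j_1-1},\qquad \eta=c_{j_4}\dots c_{N-1}(\mathit{tp}(t_{v_N})).$$
Then
$$x(\mathit{val}(g_J))=x'e(\eta),\qquad x(\mathit{val}(g_{J\setminus\{z\}}))=x'ee'e(\eta).$$
The first set contains $\psi$. By minimality of $J$, the second does not. This is a comb, contrary to assumption.

Now start with $g=g_J$ and treat the members $z$ of $J$ one at a time. With the other values of $g$ fixed, the function
$$\tau\mapsto x(\mathit{val}(g[z\mapsto\tau]))$$
is induced by a word. Indeed, if $z$ is a child of $v_j$, take $xc_0^g\dots c_{j-1}^g$ followed by one letter. That letter has the label of $v_j$, the $g$-values of its other side children, and the type $c_{j+1}^g\dots c_{N-1}^g(\mathit{tp}(t_{v_N}))$.

When $z$ is treated, $g$ is good and $g(z)=\mathit{tp}(t_z)$. The induction hypothesis therefore applies to this word and $t_z$. It gives a prefix $w_z$ of $t_z$ of width at most $k_r$, and $\tau_z\in\mathcal T$ with $\tau_z\subseteq\mathit{tp}(w_z)$, such that $g[z\mapsto\tau_z]$ is good. Make this change to $g$ and continue.

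For $z\notin J$, put $w_z=t_z|_d$. At the end, $g$ is good and $g(z)\subseteq\mathit{tp}(w_z)$ for every $z\in Z$. Let $w$ consist of the whole path and all the $w_z$. By (1) and monotonicity, $\tau=\mathit{val}(g)$ is contained in $\mathit{tp}(w)$.

Each level of $w$ has one node on the path and at most $bLk_r$ nodes from the $w_z$ with $z\in J$. It has at most $b+b^2+\dots+b^{d+1}$ nodes from the remaining $w_z$. This proves the claim.

Finally, let a serial tree $T$ violate $\phi$. Apply the claim, with $x$ empty, to the tree given by Lemma 4. Some finite truncation of the resulting $w$ satisfies $\psi$. Its image in $T$ is a counterexample of width at most $k_{|\psi|}$. □

## 5 Complexity of Model Checking for Wide Conditions

In this section we fix a comb, and a finite pseudo-model $H$ for $\tau'\preceq\tau$ as in Lemma 2. We use them to build environments for the basic templates. Each use of a structure $M_\rho$ is a fresh copy, whose transitions ignore the agents' moves.

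A *test* is a deterministic finite automaton that reads joint moves. Each of its states specifies an observation, $0$ or $1$, for each agent. Its initial state is not accepting, and it *passes* if it ever reaches an accepting state.

The *tooth* for a test has states $(h,\gamma)$, where $h\in H$ and $\gamma$ is a nonaccepting state of the test. The label comes from $h$ and the observations from $\gamma$. The tooth starts at the root of $H$ and the initial state of the test. Suppose that a joint move takes $\gamma$ to $\gamma'$.

- If $\gamma'$ is not accepting, the successors of $(h,\gamma)$ are the pairs $(h',\gamma')$ with $h\to h'$.
- If $\gamma'$ is accepting, they are the roots of the structures $M_{\lambda(h')}$ with $h\to h'$.

Until the test passes, all nodes on one level of a tooth have the same test state and the same observation histories. This follows by induction, since equal histories give equal joint moves. Under any strategy, a tooth therefore unfolds to some $H^m$ if its test passes, and to $H^\infty$ otherwise. Its type is accordingly $\tau$ or $\tau'$.

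The teeth are attached to a *spine*. A spine state for a letter $(a,\mathcal Y)$ has label $a$. Under each joint move, its successors are the roots of the $M_\rho$ with $\rho\in\mathcal Y$, and exactly one state that continues the spine. A *block* is a spine segment for $cy$ whose first state has the start of a tooth as an additional successor. A block thus spells $e$ if its test passes, and $e'$ if it does not.

The spine begins with a segment for $xe$ and continues with blocks. A finite control is stored in the spine states and updated deterministically by the joint moves. It selects the test of each block, and decides after each block whether to *exit*. On exit, the spine continues with a segment for $e$ and enters $M_\eta$.

The first spine state $s_0$ is the only initial state. It is never revisited, and it is the only state at which the agents observe $o$. At all other states outside the teeth they observe $0$.

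**Lemma 5.** *In such an environment, $T(s_0,\sigma)\models\psi$ iff the control exits and every test that is started passes.*

*Proof.* If the control exits after $N$ blocks, the tree has type
$$xe\,e_1\dots e_N\,e(\eta),\qquad e_j\in\{e,e'\}.$$
If all the tests pass, this equals $xe(\eta)$, which contains $\psi$. Suppose that $e_j=e'$ for some $j$. Since $\tau'\subseteq\tau$, we have $e'(\rho)\subseteq e(\rho)$ for every $\rho$. By monotonicity, the type is contained in
$$xe^{j}e'e^{N-j+1}(\eta)=xee'e(\eta),$$
which does not contain $\psi$.

Now suppose that the control never exits, and that the tree satisfies $\psi$. Then so does its truncation at some depth $m$. Replace the subtree following the $m$-th block by a serial tree of type $e'e(\eta)$. The truncation is unchanged, so the new tree satisfies $\psi$. Its type is $xe\,e_1\dots e_m\,e'e(\eta)$, contradicting the preceding paragraph. □

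By Lemma 1, $\mathcal I,o\not\models K_1\phi$ iff some strategy exits and passes all its tests. It remains to choose the tests. For two agents we adapt the familiar technique of checking one agent's output against the other's [16, 17].

**Proposition 3.** *If $\psi$ has a comb, then $EC(K_1\phi)$ is PSPACE-hard for one agent, and $\Pi^0_1$-hard for two or more.*

*Proof. One agent.* It is PSPACE-complete to decide whether deterministic finite automata $A_1,\dots,A_N$ over $\{0,1\}$ accept a common word [12]. Use exactly $N$ blocks, with observation $0$ throughout the teeth.

Test $j$ idles until time $|xe|+N|e|$ and then reads moves in pairs. The pairs $00$ and $01$ encode the letters $0$ and $1$, and the first pair beginning with $1$ ends the word. The test then passes if $A_j$ accepts the word. Otherwise it enters a nonaccepting sink.

All nodes at the same depth have the same observation history, so all the tests read the same stream of moves. Every stream is produced by some strategy. Hence all the tests can pass iff the automata accept a common word. The construction takes polynomial time, and PSPACE is closed under complement.

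*Two agents.* Take a Turing machine with a one-way infinite tape, initially blank. Regard a halting configuration as its own successor. Write a configuration as its tape contents with the state inserted at the head, followed by an end marker. Encode the symbols by bit strings of a fixed length.

A bit stream *presents* a configuration if it begins with its code. A finite automaton reading two streams in parallel can check that they present equal configurations, or configurations related by one step. It can also check whether a presented configuration is initial or halting.

Group the blocks into *rounds* of two. Round $n\ge0$ begins at time
$$\ell_n=|xe|+2n|e|.$$
Its teeth start after time $\ell_n$ and no later than $\ell_{n+1}$. Let $f_n$ be agent 1's move on the spine at time $\ell_n$. The control exits after the first round with $f_n=1$.

A test *signals* an agent at time $\ell$ if it shows that agent $0$ before time $\ell$, and $1$ from then on. When signalled at time $\ell_{n+1}$, agent $i$ produces the stream
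$$u_n^i(j)=\sigma_i\big(o\,0^{\ell_{n+1}-1}\,1^{j+1}\big),\qquad j\ge0.$$
This stream does not depend on which tooth sent the signal. All the bits $u_n^i(j)$ and $f_n$ can be chosen independently, since for each agent they are responses to distinct histories.

Round $n$ uses the following tests.

1. Signal both agents at time $\ell_{n+1}$. Pass iff $u_n^1$ and $u_n^2$ present the same configuration, which must be initial if $n=0$ and halting if $f_n=1$.
2. Signal agent 1 at time $\ell_{n+1}$ and agent 2 at time $\ell_{n+2}$. Pass iff $u_n^1$ presents a configuration and $u_{n+1}^2$ presents a successor of it.

The second test aligns the streams using a buffer of $2|e|$ bits. The tests depend on $n$ only through $f_n$ and whether $n=0$, so the environment is finite.

Suppose that the control exits after round $N$ and all the tests pass. Then $u_0^1,\dots,u_N^1$ present a halting computation. Conversely, let $C_0,\dots,C_N$ be a halting computation, and put $C_{N+1}=C_N$. Let $u_n^1$ and $u_n^2$ present $C_n$ for $n\le N+1$, and let $f_n=1$ just for $n=N$. This strategy exits and passes all its tests.

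Thus $\mathcal I,o\models K_1\phi$ iff the machine does not halt. Further agents can be added with moves that have no effect. □

*Proof of Theorem 1.* Part 1 was proved in Section 3. If $\psi$ has no comb, then $\phi$ is narrow by Proposition 2. If $\psi$ has a comb, the two-agent problem is undecidable by Proposition 3, so part 1 shows that $\phi$ is wide. Hence $\phi$ is wide exactly when $\psi$ has a comb, and this is decidable. Proposition 2 supplies the width bound.

The lower bounds in part 2 are Proposition 3. Failure of $K_1\phi$ is recursively enumerable, by Lemma 1 and Proposition 1 applied with $k=1,2,\dots$. This gives membership in $\Pi^0_1$. Membership in PSPACE for one agent is proved independently in Theorem 2 below. □

## 6 Complexity of Model Checking for Arbitrary Conditions

We now admit all of $\mathrm{CTLK}^+$. For one agent, a subset construction leads to a search over trees whose nodes are sets of obligations. Polynomial space suffices because an existential formula passes itself on to at most one successor.

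**Theorem 2.** *For one agent, $EC(\kappa)$ is in PSPACE for every condition $\kappa\in\mathrm{CTLK}^+$, and is PSPACE-complete for some fixed $\kappa$.*

*Proof.* Hardness follows from Example 2 and Propositions 2 and 3.

For the upper bound, use Lemma 1 and eliminate knowledge operators from the inside out. It suffices to decide whether some $T(s,\sigma)$ satisfies an existential formula $\psi$, which may now contain $E(\cdot\,R\,\cdot)$. Extend the definition of $X=\mathit{step}(a,Y)$ by putting $E(\alpha R\beta)\in X$ iff $\beta\in X$ and either $\alpha\in X$ or $E(\alpha R\beta)\in Y$. Equation (1) still holds for serial trees. Whether $\chi\in X$ depends only on $a$ and on which subformulas of $\chi$ are in $Y$.

An *obligation* is a pair of a state and a subformula of $\psi$. A *demand* is a nonempty set of obligations whose states share an observation. An *expansion* of a demand chooses a move $\mathbf m$ and, for each of its obligations $(s',\chi)$:

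- a set $Y$ of subformulas of $\chi$ with $\chi\in\mathit{step}(\pi(s'),Y)$;
- for each $\chi'\in Y$, one *successor obligation* $(s'',\chi')$ with $s''\in\mathit{post}(s',\mathbf m)$.

The children of the demand are obtained by grouping all the successor obligations by observation. A *derivation* is a tree of demands, each with an expansion that determines its children. A *thread* follows successor obligations down a branch. A derivation is *successful* if no infinite thread eventually keeps the same until formula.

We claim that some $T(s,\sigma)$ satisfies $\psi$ iff $\{(s,\psi)\}$ has a successful derivation. Distinct nodes of a derivation have distinct observation histories. Given $\sigma$, call an obligation $(s',\chi)$ at a node *true* if $\chi$ holds when $\sigma$ is continued from $s'$ with that history.

Suppose that $T(s,\sigma)\models\psi$. By (1), we can expand using the moves of $\sigma$ and only true obligations. For an obligation with formula $\chi=E(\alpha U\beta)$, omit $\chi$ from $Y$ if $\beta$ holds. Otherwise pass $\chi$ to a successor with a shortest witnessing path. The lengths of these paths decrease along a thread, so the derivation is successful.

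Conversely, the moves of a successful derivation extend to a strategy. All its obligations are true, by induction on their formulas. The cases other than until and release follow from (1). For $E(\alpha U\beta)$, follow the unique maximal thread that retains the formula. It is finite, $\beta$ holds at its last position, and $\alpha$ or $\beta$ holds at every position. For $E(\alpha R\beta)$, the corresponding thread has $\beta$ throughout, and has $\alpha$ at its last position if it has one. This proves the claim.

Order the subformulas linearly so that each exceeds its proper subformulas. The *measure* of a demand is the pair consisting of its largest formula and the number of obligations with that formula, ordered lexicographically. There are at most $|\psi||S|$ measures.

In an expansion, the largest formula arises only from itself, and at most once per obligation. So no child has greater measure than its parent, and *at most one child has equal measure*.

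To search for a successful derivation, guess an expansion and make recursive calls on the children of smaller measure, all of which must accept. Continue iteratively with the child of equal measure. Accept if there is no such child.

The search may also, at one moment, store the current demand $D$. From then on it tracks the set of obligations in the current demand that descend, with unchanged formula, from the until obligations of $D$. It accepts if, after at least one step, it returns to $D$ with that set empty. This is the breakpoint test of [15].

If the search accepts in this way, repeat the loop forever, together with the derivations certified by its recursive calls. A thread that stays in the loop cannot retain an until formula for a whole iteration. Any other infinite thread enters one of those derivations. So acceptance of either kind yields a successful derivation.

Conversely, follow the children of equal measure in a successful derivation. The recursive calls can accept, by induction on the measure. If this path is infinite, some demand $D$ recurs infinitely often on it. The finitely many threads tracked from one occurrence all end or leave the path, so the search can accept at a later occurrence.

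The recursion has depth at most $|\psi||S|$, and each level uses polynomial space. Savitch's theorem completes the proof. □

With a second agent, liveness takes the problem beyond the arithmetical hierarchy. For the remaining constructions we use *plain teeth*. A plain tooth runs a test along a single path with empty labels, and enters a sink labelled $q$ if the test passes.

**Theorem 3.** *For any fixed number of agents greater than one, $EC(\kappa)$ is in $\Pi^1_1$ for every condition $\kappa\in\mathrm{CTLK}^+$. It is $\Pi^1_1$-complete for*
$$\kappa=K_1AF\big(\neg p\vee AX(p\vee AG\neg q)\vee AG\neg r\big).$$

*Proof.* In the semantics of the negation of a positive condition, strategies and infinite paths are quantified only existentially. All other quantifiers range over finite objects. The negation is therefore $\Sigma^1_1$.

For hardness we use the following problem, which is $\Sigma^1_1$-complete [9]. Does a given nondeterministic Turing machine have an infinite computation, from the blank tape, that enters its start state infinitely often?

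Modify the two-agent construction of Proposition 3 as follows. The spine never exits, and each of its states is labelled $p$ and carries one plain tooth. Round $n$ consists of the spine states at times $\ell_n=2n$ and $2n+1$. The second of these is also labelled $r$ iff $f_n=1$. When $f_n=1$, the first test now requires a configuration in the start state, in place of a halting one.

The negated formula is
$$EG\big(p\wedge EX(\neg p\wedge EFq)\wedge EFr\big).$$
Only the spine can witness it. It does so exactly when every test passes and $f_n=1$ infinitely often. As before, some strategy achieves this iff the machine has a computation of the required kind. □

Finally, we show that Theorem 1 needs both of its restrictions. Let $\phi_0$ be the safety formula whose negation is
$$\psi_0=E\big((p\wedge EX(\neg p\wedge EFq))\ U\ (p\wedge r)\big).$$

**Proposition 4.** *For two agents, $EC(\kappa)$ is PSPACE-complete, and hence decidable but not in NL, for each of*
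$$\kappa=K_1(\phi_0\wedge AF\neg p)\qquad\text{and}\qquad \kappa=K_1\big(\phi_0\wedge AG(\neg p\vee K_2p)\big).$$

*Proof.* For hardness, take a spine of $N+1$ states labelled $p$, the last also labelled $r$, followed by an unlabelled sink. The first $N$ states carry plain teeth with the one-agent tests of Proposition 3, idling until time $N$. Agent 1 observes $o$ initially and $0$ thereafter. Agent 2 observes the value of $p$, and its moves have no effect. The second conjunct of each condition holds everywhere, and $\psi_0$ can be made true iff the automata accept a common word.

For the upper bounds, consider each reachable $s$ with $O_1(s)=o$. A witness for $\psi_0$ consists of a finite path of $p$-nodes and, for each node but the last, a side path starting at a $\neg p$-node.

For the first condition, check whether the graph has an infinite path of $p$-states from $s$. If so, a strategy depending only on time realizes it, and the condition fails. Otherwise every path of $p$-states from $s$ has at most $|S|$ nodes. A witness for $\psi_0$ then has width at most $|S|$, and Proposition 1 gives polynomial space.

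For the second condition, compute where $K_2p$ holds. If the graph has a path from $s$ to a state satisfying $p\wedge\neg K_2p$, the condition fails. Otherwise agent 2 distinguishes $p$-states from $\neg p$-states among those reachable from $s$. Distinct nodes of a witness for $\psi_0$ then have distinct observation histories for agent 2.

Form a one-agent environment with states $(s',m_2)$, where $m_2$ is a move of agent 2. Labels and agent 1's observations come from $s'$. Under a move $m_1$, the successors are all $(s'',m_2')$ with $s''\in\mathit{post}(s',(m_1,m_2))$.

Every tree $T(s,\sigma)$ embeds in a tree of this environment rooted at some $(s,m_2)$. Conversely, the second components along a witness for $\psi_0$ in such a tree extend to a strategy for agent 2, because its histories are distinct. So $\psi_0$ can be made true from $s$ iff it can be made true from some $(s,m_2)$. The algorithm of Theorem 2, which uses the transitions only through $\mathit{post}$, decides this in polynomial space. □

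## 7 Related Work

The approximation and the complexity measure are due to Huang and van der Meyden [10]. To our knowledge, their coNP lower bound was the only bound known for $\mathcal I_{ii,pr,sc}$. Knapp, Mühlberger and Reus [11] approximate knowledge-based programs differently, by a fixed point of lower and upper bounds on behaviour. In module checking [13], universal formulas need only be checked with every transition enabled. Substitution consistency removes that maximal strategy.

Games with imperfect information are EXPTIME-complete for one player against an opponent [18], and undecidable for teams [16, 17]. Finkbeiner and Schewe [8] characterize the architectures with decidable distributed synthesis, and Chatterjee et al. [3] study fragments of LTL. The lower bounds in these works use goals that constrain *all* outcomes of a strategy. The undecidability of Strategic CTL with imperfect information and perfect recall [1] is also inherited from such goals. Our goals are purely existential, and Theorem 1 classifies them one formula at a time. The comparison of configurations in Proposition 3 is the classical one. The new step is to embed it in every wide formula.

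Buccafurri et al. [2] study universal CTL formulas with counterexamples consisting of a single path, and Clarke et al. [4] introduce tree-like counterexamples. Narrowness lies between these notions: it permits unboundedly many branches, provided that only boundedly many are needed at one depth. Pseudo-models adapt the locally consistent labellings used in CTL tableaux [5].

The closest classification in method is that of Lutz and Sabellek [14] for ontology-mediated queries. They obtain NL from bounded pathwidth of minimal witnesses, and extract a gadget for PTIME-hardness otherwise. Pathwidth does not separate our cases, since the trees of Lemma 4 have bounded rank, and hence bounded pathwidth, for every formula. Width at a common depth matters here because observations constrain simultaneous branches.

## 8 Conclusion

For safety conditions without nested knowledge, a decidable property of the formula determines whether $\mathcal I_{ii,pr,sc}$ is usable. When all conditions are narrow, the ordered synthesis procedure of [10] runs with this approximation in time polynomial in the environment, since it makes one model checking call per variable and observation. It can then establish knowledge that both $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$ miss. For a wide condition and two agents, no algorithm evaluates the approximation in all environments.

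Several questions remain open. We have not determined the complexity of deciding narrowness, and the general width bound is large. Proposition 4 shows that a classification of all of $\mathrm{CTLK}^+$ needs further cases. It would also be interesting to find the complexity of wide conditions when the agents' observations are linearly ordered by refinement.

## References

[1] J. Arias, W. Jamroga, W. Penczek, L. Petrucci and T. Sidoruk. Strategic (Timed) Computation Tree Logic. arXiv:2302.13405, 2023.

[2] F. Buccafurri, T. Eiter, G. Gottlob and N. Leone. On ACTL formulas having linear counterexamples. *J. Comput. Syst. Sci.* 62, 2001.

[3] K. Chatterjee, T. A. Henzinger, J. Otop and A. Pavlogiannis. Distributed synthesis for LTL fragments. *FMCAD*, 2013.

[4] E. M. Clarke, S. Jha, Y. Lu and H. Veith. Tree-like counterexamples in model checking. *LICS*, 2002.

[5] E. A. Emerson and J. Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. *J. Comput. Syst. Sci.* 30, 1985.

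[6] K. Engelhardt, R. van der Meyden and Y. Moses. Knowledge and the logic of local propositions. *TARK*, 1998.

[7] R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. Knowledge-based programs. *Distributed Computing* 10, 1997.

[8] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[9] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33, 1986.

[10] X. Huang and R. van der Meyden. The complexity of approximations for epistemic synthesis (extended abstract). *SYNT 2015*, EPTCS, 2016. arXiv:1602.01176.

[11] A. Knapp, H. Mühlberger and B. Reus. Interpreting knowledge-based programs. arXiv:2301.10807, 2023.

[12] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[13] O. Kupferman, M. Y. Vardi and P. Wolper. Module checking. *Information and Computation* 164, 2001.

[14] C. Lutz and L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533, 2019.

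[15] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.

[16] G. L. Peterson and J. H. Reif. Multiple-person alternation. *FOCS*, 1979.

[17] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

[18] J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.* 29, 1984.
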